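# How Late Can Fairness Begin? Optimal Client Selection for Federated Learning with Volatile Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients in federated learning (FL) fail at different rates, reliable clients speed up training and balanced participation removes its bias. Huang et al. found experimentally that it pays to be greedy first and fair later. We ask how long the fair phase must last, and whether a plain switch is the best way to enter it. For smooth strongly convex losses, we determine the least number of rounds in which any selection policy reaches accuracy $\epsilon$, including the leading constant. For general losses one switch is optimal, provided that the fair phase equalizes returns. If the clients have similar curvature, the switch is not optimal: an oscillation of vanishing amplitude around the fair allocation shortens the fair phase by a constant factor. For quadratic losses with a common Hessian, this factor is a complete elliptic integral, and it exceeds $\pi/2$ at every condition number. We also give the exact curve between the two cases. The optimal policy observes only successes and failures, while the lower bound holds even if the server knows all losses and success rates.

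## I. Introduction

### A. Background

In synchronous FL, a server repeatedly sends its model to a few clients and aggregates the updates that come back. Huang, Lin, Shen, Li and Zomaya [1] study *volatile* clients, which may fail to return an update. They pose the problem of choosing clients to minimize the final loss (P1-SUB2 in [1]). They then relax it to maximizing the number of returns under a *fairness quota*, a floor on every selection probability.

### B. Motivations

The scheme E3CS-inc of [1] ignores fairness for the first quarter of training and selects uniformly afterwards. It performs well, but the relaxation cannot explain why, because a count of returns does not depend on their order. This leaves a question about the unrelaxed problem: *how late can fairness begin?*

A contraction argument suggests an answer. With strong convexity normalized to one, the bias left by the greedy phase decays like $e^{-s}$ after $s$ units of fair training. The fair phase should therefore last $\ln(1/\epsilon)$ units. This argument only lets the model forget the bias. The server could also try to cancel it, by asking at suitable times for slightly more than the fair share from the unreliable clients. We determine exactly how much this can save.

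### C. Contributions

- We solve the unrelaxed problem to leading order for smooth strongly convex losses. The optimal fair phase lasts $\Sigma\ln(1/\epsilon)$ units, where $\Sigma\le1$ is an explicit function of the condition number $\kappa$ and of the similarity of the clients' curvatures.
- For general losses $\Sigma=1$, so the two-phase shape of E3CS-inc is optimal among all adaptive policies. For a common Hessian, $\Sigma=1/\mathbf K(1/\kappa)<2/\pi$, where $\mathbf K$ is the complete elliptic integral of the first kind.
- We give a policy that attains the optimum without knowing the success rates or inspecting any model update.

## II. Related Works

### A. Client Selection

The theory in [1] bounds regret in the number of returns. Cho et al. [2] bound the speed and bias of skewed selection and suggest reducing the skew during training. Rodio et al. [3] show that unequal availability biases the objective, and adapt aggregation weights by minimizing an upper bound on the error. The bias can also be reduced through selection probabilities [4] or removed by changing the algorithm [5]. Wang and Ji [6] show the benefit of keeping participation balanced over short windows, an idea that our feedback step also uses. These works analyze particular schemes. We know of no earlier result that gives the optimal leading constant over all selection policies.

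### B. Acceleration by Scheduling

Non-constant step sizes accelerate gradient descent [7], and Wen et al. [8] design data and learning-rate schedules jointly. Here the step size is fixed, and only the identities of the participants vary. Cancelling a slow mode by an overshoot is known in physics [9]. Steering a continuum of systems with one input is the subject of ensemble control [10].

### C. Rational Approximation

Building small rational functions by discretizing a potential is the classical approach to Zolotarev's problem [11], [12], where elliptic integrals also appear. Approximating a delay by an all-pass rational function is also classical. We borrow both ideas. In our problem the quantity to minimize is the delay of the rational function, and its degree is free.

## III. The Aggregation Mechanism

We use the mechanism of [1].

**Selection and dropout.** In round $t$ the server selects a set $A_t$ of $k$ out of $K$ clients. As in the experiments of [1], client $i$ succeeds with probability $\rho_i>0$, independently of the other clients and of the past. Let $B_t\subseteq A_t$ be the set that succeeds. A *policy* chooses $A_t$, possibly at random, from what has happened so far.

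**Local training.** Client $i$ has a loss $f_i$ and returns
$$\Theta_{i,t}=\Theta_t-\gamma\big(\nabla f_i(\Theta_t)+b_{i,t}+\xi_{i,t}\big).$$
We assume $\|b_{i,t}\|\le C_0\gamma(1+\|\Theta_t-\Theta^*\|)$, where $\Theta^*$ is defined below. The noise satisfies $\|\xi_{i,t}\|\le\varsigma\le C_0$ and is centered given the past and $B_t$. This covers local SGD with bounded noise and total step length $\gamma$, with or without a proximal term.

**Aggregation.** With data weights $\omega_i>0$ summing to one,
$$\Theta_{t+1}=\Theta_t+\sum_{i\in B_t}\omega_i(\Theta_{i,t}-\Theta_t).$$
The target is $\Theta^*=\arg\min\sum_i\omega_if_i$. In the analysis we take $\Theta^*=0$.

## IV. Problem Formulation

**Instances.** An instance, in any dimension, satisfies the following conditions.

1. Every $f_i$ is $1$-strongly convex and $\kappa$-smooth, where $\kappa>1$.
2. $\|\nabla f_i(\Theta^*)\|\le1$ and $\|\Theta_1-\Theta^*\|\le D$.
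3. For some symmetric $H$ with spectrum in $[1,\kappa]$, every map $\Theta\mapsto\nabla f_i(\Theta)-H\Theta$ is $\delta$-Lipschitz.

The third condition is vacuous for $\delta\ge\kappa-1$, so we assume $\delta\le\kappa$. For $\delta=0$ it describes quadratics with a common, unknown Hessian, such as least squares with shared feature covariance and different labels.

**Two speeds.** Put $r_i=\omega_i\rho_i$ and
$$V_g=\max_{|A|=k}\sum_{i\in A}r_i,\qquad V_f=\frac{k}{\sum_i1/\rho_i}.$$
Greedy selection returns expected weight $V_g$ per round. Selecting client $i$ with probability $V_f/\rho_i$ equalizes the return rates and returns expected weight $V_f\le V_g$. We assume $V_f<\min_i\rho_i$, so that these probabilities are below one.

**Regime.** We fix $K,k,\omega,\rho,\kappa,C_0$ and let $\epsilon\to0$, with
$$\gamma=o(\epsilon),\qquad \gamma\varsigma^2=o(\epsilon^2),\qquad 1\le D\le\epsilon^{-C_0}.$$
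The first two conditions place $\epsilon$ above the fluctuations caused by a single dropout and by gradient noise. Write
$$n=\ln(1/\epsilon),\qquad N=\ln(D/\epsilon).$$
We assume that $\ln(1/\delta)/n$, clipped to $[0,1]$, tends to a limit $\alpha$. Thus $\alpha=0$ includes general losses, $\alpha=1$ includes a common Hessian, and $\delta=\epsilon^{\alpha+o(1)}$ in between.

The letters $c,C$ denote positive constants that do not depend on $\epsilon$ or the instance. A probability is *negligible* if it is $O(\epsilon^m)$ for every $m$.

## V. Solution and Algorithms

### A. Preliminary Reduction to a Flow

We measure progress by the returned weight. Let $h_t=\gamma\sum_{i\in B_t}\omega_i$ and $\tau_t=h_1+\dots+h_t$. For $\tau\in(\tau_{t-1},\tau_t]$, define the *share* of client $i$ as $v_i(\tau)=\gamma\omega_i\mathbb I_{\{i\in B_t\}}/h_t$. The shares sum to one, and the fair shares are $\omega$. Let
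$$\dot\theta(\tau)=-\sum_iv_i(\tau)\nabla f_i(\theta(\tau)),\qquad\theta(0)=\Theta_1.$$
The next two claims hold for every policy and every $T=O(n/\gamma)$.

**Claim 1.** *On every sample path, $\|\Theta_{t+1}\|\le C(1+De^{-\tau_t})$ for $t\le T$. Moreover,*
$$\|\Theta_{T+1}-\theta(\tau_T)\|\le C\gamma(1+nDe^{-\tau_T})+\Xi,$$
*where $\Xi\ge0$ and $\mathbb E\,\Xi=o(\epsilon)$.*

The proof is in Appendix A. To convert progress into rounds, define the linear function $\ell(v)=\frac1k\sum_iv_i/r_i$. Note that $\ell(\omega)=1/V_f$.

**Claim 2.** *Except with negligible probability, for all $t\le t'\le T$,*
$$\Big|\gamma(t'-t)-\int_{\tau_t}^{\tau_{t'}}\ell(v)\,d\tau\Big|\le1,\qquad \tau_t\le\gamma V_gt+1.$$

*Proof.* Round $t$ contributes $\frac\gamma k\sum_{i\in B_t}1/\rho_i$ to the integral, which has conditional mean $\gamma$. The conditional mean of $h_t$ is at most $\gamma V_g$. All increments are $O(\gamma)$, so the maximal Azuma–Hoeffding inequality bounds the failure probability by $Ce^{-c/(\gamma n)}$. ∎

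### B. The Shortest Fair Phase

Suppose that, with $s$ units of progress remaining, the shares are a fraction $\psi(s)$ of the way from fair to greedy. In a direction of curvature $\lambda$, the final bias is then proportional to the Laplace transform
$$\Psi(\lambda)=\int_0^\infty e^{-\lambda s}\psi(s)\,ds.$$
We want $\Psi$ to be small on $I=[1,\kappa]$. The error caused by $\delta$ turns out to be governed by $\Psi$ on the line $J=\{\operatorname{Re}z=1\}$. These two requirements lead to the following constant.

**Definition 1.** For $\beta>0$ let $z(w)=\beta w+\frac2\pi\arctan w$. Define $0<w_1<w_2$ by $z(w_1)=1$ and $z(w_2)=\kappa$, and put
$$\chi(w)=\big[(1-w^2/w_1^2)(1-w^2/w_2^2)\big]^{-1/2}.$$
For $0<\alpha<1$, the value $\Sigma=\Sigma_\kappa(\alpha)$ is given parametrically by
$$\frac1\Sigma=\int_0^{w_1}\chi(w)z'(w)\,dw,\qquad 1-\alpha=\Sigma\,\chi(\mathrm i).\tag{1}$$
At the endpoints, $\Sigma_\kappa(0)=1$ and
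$$\frac1{\Sigma_\kappa(1)}=\mathbf K(1/\kappa)=\int_0^1\frac{dw}{\sqrt{(1-w^2)(1-w^2/\kappa^2)}}.$$

Let $\mathbb C_+$ be the open right half-plane.

**Claim 3.** *The constant $\Sigma_\kappa(\alpha)$ is well defined, nonincreasing in $\alpha$, nondecreasing in $\kappa$, and below one for $\alpha>0$. There are a closed set $J'\subseteq J$, empty when $\alpha=1$, and a continuous function $W:\overline{\mathbb C_+}\to[0,1]$ with $W(\bar z)=W(z)$, such that:*

- *(a) $W$ is superharmonic in $\mathbb C_+$ and harmonic off $I\cup J'$;*
- *(b) $W=0$ on the imaginary axis, $W=1$ on $I$, and $W\ge1-\alpha$ on $J$, with equality on $J'$;*
- *(c) $W(z)=\Sigma\operatorname{Re}z+o(|z|)$ as $z\to0$.*

The proof is in Appendix A, which also states the Facts used below. We now turn $W$ into a schedule. From here on, unnumbered constants may also depend on a small fixed parameter $\eta>0$.

**Claim 4.** *There are a $C$-Lipschitz function $\psi:\mathbb R\to\mathbb R$, vanishing for $s\le0$, and a number $0<S\le(\Sigma+5\eta)n$, such that for small $\epsilon$:*

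- *(i) $|\Psi|\le\epsilon^{1+\eta}$ on $I$;*
- *(ii) $\int_0^\infty e^{-s}|\psi(s)|\,ds\le Cn\,\epsilon^{1-\alpha+\eta}$;*
- *(iii) $\sup|\psi-\psi_0|=O(n^{-1/4})$, where $\psi_0(s)=\big(1-e^{-(s-S)/n^{3/4}}\big)^+$.*

*For $\alpha=0$ one may take $\psi=\psi_0$.*

*Proof.* For $\alpha=0$, take $S=(1+\eta)n$ and use $0\le\psi_0\le\mathbb I_{\{s\ge S\}}$. The general case has two steps.

**Discretizing the potential.** Let $G(z,a)=\ln|(z+\bar a)/(z-a)|$. By Fact 2, $W(z)=\int G(z,a)\,d\nu(a)$ for a conjugation-symmetric measure $\nu\ge0$ on $I\cup J'$. Letting $z\downarrow0$ in (c), Fatou's lemma gives
$$\int2\operatorname{Re}(1/a)\,d\nu(a)\le\Sigma.$$
Let $E=I\cup\{z\in J:|\operatorname{Im}z|\le e/\eta\}$. The continuous functions $\int_{|a|\le L}\min(G(z,a),L)\,d\nu(a)$ increase to $W$ as $L\to\infty$. By Dini's theorem they converge uniformly on $E$.

Fix a large $L$ and approximate the truncated measure weakly by a symmetric measure with finitely many atoms $a_j\in I\cup J'$, each of mass $1/m$, repetitions allowed. Since the truncated kernel is uniformly continuous, we can arrange that
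$$\frac1m\sum_jG(z,a_j)\ge W(z)-\eta\ \text{ on }E,\qquad\frac1m\sum_j2\operatorname{Re}\frac1{a_j}\le\Sigma+\eta.$$
These choices do not depend on $\epsilon$.

**The profile.** Define $\psi$ by
$$\Psi(z)=\frac{R(z)}{z(1+n^{3/4}z)},\qquad R(z)=\frac{e^{-2\eta nz}}{(1+\eta z)^{\lceil n\rceil}}\prod_j\Big(\frac{a_j-z}{\bar a_j+z}\Big)^{\lceil n/m\rceil}.$$
Then $\psi$ is a real, delayed exponential polynomial that tends to $R(0)=1$. Put $S=-R'(0)$, which is at most $(\Sigma+5\eta)n$ for large $n$.

On $E$ we have $|R|\le e^{-n(W+\eta)}$, which gives (i). On $J\setminus E$ we have $|1+\eta z|\ge e$, and the product has modulus at most one. Hence $|R|\le\epsilon^{1-\alpha+\eta}$ on all of $J$. Laplace inversion along $J$ gives
$$e^{-s}|\psi(s)|\le\epsilon^{1-\alpha+\eta}.\tag{2}$$

On the imaginary axis, $|R(\mathrm iy)|\le(1+\eta^2y^2)^{-1}$. Fourier inversion therefore bounds $\psi'$ by a constant. Near zero, $\ln R(z)=-Sz+O(n|z|^2)$, so $|R(\mathrm iy)-e^{-\mathrm iSy}|\le\min(2,Cny^2)$ for all real $y$. The transform of $\psi_0$ is $e^{-Sz}/[z(1+n^{3/4}z)]$. Thus
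$$\sup|\psi-\psi_0|\le\frac1{2\pi}\int_{\mathbb R}\frac{\min(2,Cny^2)}{n^{3/4}y^2}\,dy=O(n^{-1/4}),$$
which is (iii). For (ii), use (2) when $s\le2n$ and the boundedness of $\psi$ when $s>2n$. ∎

### C. Algorithm

The policy is specified in Algorithm 1. It uses $\omega,\gamma,\kappa,D,\epsilon,\alpha$ and the observed successes.

> **Algorithm 1: Late-Fairness Client Selection**
>
> 1. **Estimation.** Select each client at least $\lceil\gamma^{-1/2}\rceil$ times. Let $\hat\rho_i$ be its success frequency and $\hat r_i=\omega_i\hat\rho_i$. Restart the counters $t$ and $\tau$.
> 2. **Planning.** Let $\hat v$ be the probability vector proportional to $\hat r$ on its $k$ largest entries and zero elsewhere. With $\bar\tau=(1+\eta)N$, set
> $$v^*(\tau)=\omega+(1-\eta)\,\psi(\bar\tau-\tau)\,(\hat v-\omega).$$
> 3. **Probability allocation.** Let $Z(\tau)=\int_0^\tau(v-v^*)$. In round $t$, with the convention $0/0=0$, set
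> $$q=v^*(\tau_{t-1})-\eta^2\frac{Z(\tau_{t-1})}{\|Z(\tau_{t-1})\|},\qquad p_{i,t}=k\,\frac{q_i/\hat r_i}{\sum_jq_j/\hat r_j}.$$
> 4. **Selection.** Draw $k$ clients with inclusion probabilities $p_{i,t}$, or arbitrarily if these are not valid probabilities. Aggregate and return to Step 3.

Systematic sampling [13] gives the exact inclusion probabilities needed in Step 4. Successive multinomial draws without replacement generally do not.

### D. Theoretical Guarantee

**Definition 2.** The round complexity $T^*$ is the least $T$ for which some policy achieves $\mathbb E\|\Theta_{T+1}-\Theta^*\|\le\epsilon$ on every instance.

**Theorem 1.** *In the regime of Section IV, with $\Sigma=\Sigma_\kappa(\alpha)$,*
$$T^*=\frac{1+o(1)}{\gamma}\left[\frac{\ln(D/\epsilon)-\Sigma\ln(1/\epsilon)}{V_g}+\frac{\Sigma\ln(1/\epsilon)}{V_f}\right].\tag{3}$$
*Algorithm 1 attains this within a factor $1+O(\eta)$. The lower bound holds on a single instance of dimension $O(\ln(1/\epsilon))$, even for policies that know that instance and $\rho$.*

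*Proof.* See Appendix B. ∎

*Remark (when oscillation is needed).* For $\alpha=0$, a monotone switch from greedy to fair is optimal. For $\alpha>0$, the shorter fair phase requires $\psi$ to become negative. Indeed, if $\psi\ge0$ and $\Psi(1)\le\epsilon$, then $\int_0^n\psi\le1$, so the fair phase has its full length $n$. By Claim 4(iii), the negative excursions can have vanishing amplitude.

*Remark (a curve valid for every condition number).* Put $w_1=\cot\varphi$, so that $\beta w_1=2\varphi/\pi$, and let $\kappa\to\infty$. The integral in (1) becomes elementary:
$$\alpha=\frac{\varphi}{\varphi+\cos\varphi},\qquad\Sigma_\infty(\alpha)=\frac1{\varphi+\cos\varphi},\qquad0\le\varphi\le\frac\pi2.\tag{4}$$
The monotonicity in Claim 3 shows that $\Sigma_\kappa(\alpha)$ increases to $\Sigma_\infty(\alpha)$. The saving therefore survives arbitrarily bad conditioning. At the other extreme, $\Sigma_\kappa(1)\to0$ as $\kappa\downarrow1$.

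## VI. Numerical Illustration

We evaluate (3) and (4) for the population used in [1]. These are values of the asymptotic formula, not training experiments. There are $100$ equally weighted clients, split evenly among success rates $0.1$, $0.3$, $0.6$ and $0.9$, and $k=20$. Then $V_g=0.18$ and $V_f\approx0.0497$.

| $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\Sigma_\infty(\alpha)$ | 1 | 0.906 | 0.789 | 0.677 | 0.637 |
| $\gamma T^*/n$ for $D=1/\epsilon$ | 25.7 | 24.3 | 22.6 | 21.0 | 20.4 |

Equalizing returns from the first round costs $40.3$ on the same scale. Most of the additional saving from oscillation is already available at $\delta=\sqrt\epsilon$.

## VII. Conclusion and Future Prospect

We have determined how late fairness can begin under the aggregation rule of [1]. One switch is optimal for general smooth strongly convex losses. When the curvatures agree to within a positive power of the target accuracy, a small oscillation shortens the fair phase by an exactly known factor.

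The result is asymptotic, and we have not tested the policy at practical accuracies. Nonconvex losses, drifting success rates, and joint optimization with the step sizes remain open.

## Appendix A: Proofs of the Claims

### A. Preliminary Facts

**Fact 1** (maximum principle [14, Ch. 3]). Let $u$ be subharmonic and bounded above on an open subset of $\mathbb C_+$. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.

**Fact 2** (Riesz representation [14, Chs. 3–4]). A bounded superharmonic function on $\mathbb C_+$ with boundary values zero on the imaginary axis equals $\int G(z,a)\,d\nu(a)$ for a locally finite measure $\nu\ge0$. This measure vanishes wherever the function is harmonic.

**Fact 3** (Chebyshev interpolation [15, Chs. 8, 15]). Let $U$ be analytic with $|U|\le2$ on $\operatorname{Re}z\ge1/2$. If $\Lambda$ is the set of $m+1$ Chebyshev points of $I$, then
$$\max_I|U|\le C\ln(m+2)\max_\Lambda|U|+Ce^{-cm}.$$

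**Fact 4** (drift bound [16]). Let $X_t\ge0$ be adapted, with $X_0=0$ and increments bounded by a constant. Suppose its conditional drift is below a negative constant whenever $X_t$ exceeds a constant. Then $\sup_t\mathbb Ee^{cX_t}\le C$, where $c,C$ depend only on those three constants.

### B. Proof of Claim 1

The map $P_t(y)=y-\gamma\sum_{i\in B_t}\omega_i\nabla f_i(y)$ is $(1-h_t)$-Lipschitz once $\gamma\le1/\kappa$, and $\|P_t(0)\|\le h_t$. Hence
$$\|\Theta_{t+1}\|\le(1-h_t+C_0\gamma h_t)\|\Theta_t\|+Ch_t.$$
Since $\tau_T\le\gamma T=O(n)$ and $\gamma n\to0$, the first assertion follows. Similarly, $\|\theta(\tau)\|\le1+De^{-\tau}$.

Starting from $X_1=Y_1=\Theta_1$, define
$$X_{t+1}=P_t(X_t),\qquad Y_{t+1}=P_t(Y_t)-\gamma\sum_{i\in B_t}\omega_i\xi_{i,t}.$$
The sampled flow obeys the recursion of $X$, and $\Theta$ obeys that of $Y$, each up to an error $C\gamma h_t(1+De^{-\tau_t})$ in round $t$. Thus both $\|\theta(\tau_T)-X_{T+1}\|$ and $\|\Theta_{T+1}-Y_{T+1}\|$ are at most
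$$C\gamma\sum_th_t(1+De^{-\tau_t})e^{-(\tau_T-\tau_t)}\le C\gamma(1+nDe^{-\tau_T}).$$
The conditional mean of $h_t$ is at least $c\gamma$, and the noise is centered. Therefore
$$\mathbb E\|X_{t+1}-Y_{t+1}\|^2\le(1-c\gamma)\,\mathbb E\|X_t-Y_t\|^2+\gamma^2\varsigma^2.$$
So $\Xi=\|X_{T+1}-Y_{T+1}\|$ satisfies $\mathbb E\,\Xi^2\le C\gamma\varsigma^2=o(\epsilon^2)$. ∎

### C. Proof of Claim 3

For $\alpha=0$, take $W=\min(\operatorname{Re}z,1)$ and $J'=J$. Next fix $\beta>0$ and define $\Sigma,\alpha$ by (1). Since $\chi>1$ on $(0,w_1)$ and $0<\chi(\mathrm i)<1$, both lie in $(0,1)$.

**The conformal map.** The map $z(w)$ sends the segment $(-\mathrm i,\mathrm i)$ onto the imaginary axis. For $t>1$,
$$z(\mathrm it)=1+\mathrm i\Big(\beta t+\frac1\pi\ln\frac{t+1}{t-1}\Big).$$
The expression in parentheses decreases from infinity to a minimum $y_0>0$ at some $t_0$, and then increases to infinity. Also $z(w)\sim\beta w$ at infinity. By the argument principle, $z$ maps $\mathbb C_+$ conformally onto $\mathbb C_+\setminus J'$, where $J'=\{1+\mathrm iy:|y|\ge y_0\}$. The left side of the upper ray corresponds to $1<t<t_0$, and its right side to $t>t_0$.

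**Boundary values.** For $w$ in the first quadrant, take the branch with $\chi(0)=1$ and set
$$W(z(w))=\Sigma\operatorname{Re}\int_0^w\chi(\zeta)z'(\zeta)\,d\zeta.$$
Extend $W$ by conjugation. On the imaginary $w$-axis, $\chi\,dz$ is purely imaginary. Near $w=\mathrm i$, the integral equals $\chi(\mathrm i)z(w)$ plus an analytic function. Hence $W=0$ on the imaginary $z$-axis and $W=\Sigma\chi(\mathrm i)=1-\alpha$ on both sides of $J'$.

By (1), $W(1)=1$. Since $\chi$ is imaginary on $(w_1,w_2)$, we get $W=1$ on $I$. On the rest of the positive axis $\chi$ is real, so the extension is harmonic there. The function $W$ is bounded, by the expansion at $\mathrm i$ and because $\chi z'=O(|w|^{-2})$ at infinity. Fact 1 now gives $0\le W\le1$. Property (c) follows from $\chi(0)=1$.

**The inequalities.** Write $z=x+\mathrm iy$. In the open first quadrant $0<\arg\chi<\pi$, so $\partial_yW=-\Sigma\operatorname{Im}\chi<0$. Thus $W(1+\mathrm iy)\ge W(1+\mathrm iy_0)=1-\alpha$ for $|y|\le y_0$, which completes (b).

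On either side of the upper ray, $\partial_xW=\Sigma\chi(\mathrm it)$, which decreases with $t$. So $\partial_xW$ drops as we cross the ray from left to right, and $W$ is superharmonic there. The two tips are removable because $W$ is continuous. On $I$ the function attains its maximum, so the super-mean inequality holds there too. This proves (a).

For $\alpha=1$, the same construction applies with $z(w)=w$ and $J'$ empty.

**Every $\alpha$ occurs.** The quantities in (1) are continuous in $\beta$. As $\beta\to\infty$, we have $\chi(\mathrm i)\le w_1\to0$, so $\alpha\to1$.

As $\beta\to0$, we have $w_1\to\infty$ and $\beta w_1\to0$. Concavity of $z$ gives $w_2\ge\kappa w_1$, so $\int_0^{w_1}\chi\,dw\le w_1\mathbf K(1/\kappa)$. Consequently the term $\beta$ of $z'$ contributes $o(1)$ to the integral in (1), and so does the range $[w_1/2,w_1]$. The remaining part tends to $1$ by dominated convergence. Since also $\chi(\mathrm i)\to1$, we get $\alpha\to0$.

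**Uniqueness and monotonicity.** By Fact 1, $W$ lies below every nonnegative superharmonic function that is at least $1$ on $I$ and at least $1-\alpha$ on $J$. Hence $W$ depends only on $(\kappa,\alpha)$ and is monotone in both. By (c), the same holds for $\Sigma$. ∎

## Appendix B: Proof of Theorem 1

Let $M$ denote the bracket in (3). It has order $n$.

### A. Upper Bound

Step 1 takes $O(\gamma^{-1/2})$ rounds. By Hoeffding's inequality, $|\hat\rho_i-\rho_i|\le\gamma^{1/8}$ for all $i$, except with negligible probability. We condition on such an outcome and restart the flow after Step 1. By Claim 1, the initial distance is at most $CD$.

**The probabilities are valid.** Consider the relatively open convex set
$$Q=\Big\{q:\ \sum_iq_i=1,\quad0<kq_i/r_i<\sum_jq_j/r_j\ \text{ for all }i\Big\}.$$
It contains $\omega$ because $V_f<\min_i\rho_i$. For every $k$-set $A$, its closure contains the probability vector $v^A$ proportional to $r$ on $A$. By convexity, the points $\omega+\vartheta(v^A-\omega)$ with $0\le\vartheta\le1-\eta$ lie at distance at least $c_1\eta$ from the boundary of $Q$, with $c_1$ independent of $\eta$.

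By Claim 4(iii), the vector $q$ of Step 3 is within $\eta^2+o(1)$ of such a point. Hence $0<p_{i,t}<1$ when $\eta$, and then $\epsilon$, is small enough.

**Tracking the plan.** The increment $\Delta$ of $Z$ in one round has norm $O(\gamma)$. Since $v^*$ is $C$-Lipschitz, its conditional mean is
$$\frac{\gamma k}{\sum_jq_j/\hat r_j}\Big(-\eta^2\frac Z{\|Z\|}+o(1)\Big).$$
We also have
$$\|Z+\Delta\|\le\|Z\|+\frac{\langle Z,\Delta\rangle}{\|Z\|}+\frac{\|\Delta\|^2}{2\|Z\|}.$$
So Fact 4 applies to $\|Z(\tau_t)\|/\gamma$ and gives
$$\sup_t\mathbb E\exp\big(c\|Z(\tau_t)\|/\gamma\big)\le C.\tag{5}$$

**Counting rounds.** We have $\ell(\hat v)=1/V_g+o(1)$, and Claim 4(iii) gives $\int_0^{\bar\tau}\psi\ge\bar\tau-S-o(n)$. Therefore
$$\int_0^{\bar\tau}\ell(v^*)\,d\tau\le M+C_1\eta n,$$
with $C_1$ independent of $\eta$. Take $T=\lceil(M+(C_1+1)\eta n)/\gamma\rceil$. If $\tau_T<\bar\tau$, then, because $\ell(v^*)>0$,
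$$\int_0^{\tau_T}\ell(v)\,d\tau\le\gamma T-\eta n+C\|Z(\tau_T)\|.$$
By Claim 2 and (5), this has negligible probability. Negligible events contribute $o(\epsilon)$ to the expected error, since $\|\Theta_{T+1}\|\le CD$ always. It remains to bound the error on the event $\tau_T\ge\bar\tau$.

**The ideal trajectory.** Let $g_i=\nabla f_i(0)$, so that $\sum_i\omega_ig_i=0$. Put $g=(1-\eta)\sum_i\hat v_ig_i$, which has norm at most one. The function
$$\bar\theta(\tau)=-\int_0^\infty e^{-Hs}g\,\psi(\bar\tau-\tau+s)\,ds$$
is bounded and solves $\dot{\bar\theta}=-H\bar\theta-\psi(\bar\tau-\tau)g$. For $\tau\ge\bar\tau$ it equals $-e^{-H(\tau-\bar\tau)}\Psi(H)g$. Parts (i) and (ii) of Claim 4 give
$$\|\bar\theta(\tau_T)\|\le\epsilon^{1+\eta},\qquad\|\bar\theta(\tau)\|\le Cn\,\epsilon^{1-\alpha+\eta}e^{\bar\tau-\tau}\ \text{ for all }\tau.\tag{6}$$

**Comparison with the flow.** The map $\Gamma_\tau(y)=\sum_iv_i(\tau)(\nabla f_i(y)-g_i)$ is $1$-strongly monotone and $\kappa$-Lipschitz. It satisfies $\|\Gamma_\tau(y)-Hy\|\le\delta\|y\|$. The shifted trajectory $\tilde\theta=\theta+\sum_iZ_ig_i$ obeys
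$$\dot{\tilde\theta}=-\Gamma_\tau(\theta)-\psi(\bar\tau-\tau)g.$$
Hence, almost everywhere,
$$\frac d{d\tau}\|\tilde\theta-\bar\theta\|\le-\|\tilde\theta-\bar\theta\|+C\|Z\|+\delta\|\bar\theta\|.$$
Integrating and using (6),
$$\begin{aligned}\|\theta(\tau_T)\|\le{}&\epsilon^{1+\eta}+CDe^{-\bar\tau}+C\delta n^2\epsilon^{1-\alpha+\eta}\\&+C\|Z(\tau_T)\|+C\gamma\sum_{t\le T}e^{-(\tau_T-\tau_t)}\big(\|Z(\tau_t)\|+\gamma\big).\end{aligned}$$
The first line is $o(\epsilon)$, because $\delta\le\epsilon^{\alpha-o(1)}$. Given the first $t$ rounds, $e^{-(\tau_T-\tau_t)}$ has mean at most $(1-c\gamma)^{T-t}$. By (5), the second line therefore has expectation $O(\gamma)=o(\epsilon)$. Claim 1 now gives $\mathbb E\|\Theta_{T+1}\|=o(\epsilon)$, uniformly over instances.

### B. Lower Bound

**The instance.** Let $\Lambda$ be the $m+1$ Chebyshev points of $I$, where $m=O(n)$ is large enough that the last term of Fact 3 is at most $\epsilon$. Put $\delta'=\min(\delta,1/n)$. The losses are sums over $d=O(n)$ coordinates, of the following types.

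1. One coordinate has loss $y^2/2$ at every client and initial value $D$.
2. For each client $j$ and each $\lambda\in\Lambda$, one coordinate has initial value $0$ and, at client $i$, loss
$$\lambda y^2/2-d^{-1/2}(\mathbb I_{\{i=j\}}-\omega_j)\,y.$$
3. If $\alpha<1$, each $j$ has one more such coordinate, with $\lambda y^2/2$ replaced by $y^2/2+\delta'(y^+)^2/2$.

The minimizer is $0$. For small $\epsilon$ the conditions of Section IV hold, with $H$ diagonal.

Suppose a policy achieves accuracy $\epsilon$ on this instance in $T$ rounds. We may assume $T\le M/\gamma$. By Markov's inequality, with positive probability $\|\Theta_{T+1}\|\le2\epsilon$, $\Xi\le\epsilon$, and the bounds of Claim 2 all hold. For each $\epsilon$, fix one such sample path.

The first coordinate gives $De^{-\tau_T}\le\|\theta(\tau_T)\|$. Substituting this into Claim 1 and using $\gamma n\to0$, we obtain
$$\|\theta(\tau_T)\|\le4\epsilon,\qquad\tau_T\ge N-\ln4.\tag{7}$$

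**A bound on $I$.** Fix $j$. Let $u(s)=v_j(\tau_T-s)-\omega_j$ for $0\le s<\tau_T$, and $u(s)=0$ afterwards. Let $U$ be its Laplace transform. The type 2 coordinate $(j,\lambda)$ of the flow ends at $d^{-1/2}U(\lambda)$. Since $|u|\le1$, Fact 3 and (7) give
$$|U|\le e^{-n+o(n)}\quad\text{on }I.\tag{8}$$

**A bound on $J$.** Suppose $\alpha<1$, so that $\delta'=e^{-\alpha n+o(n)}$. Let $y(s)$ be the type 3 coordinate of $\theta(\tau_T-s)$ belonging to $j$. With $\lambda_0=1+\delta'/2\in I$, we have $y+\delta'y^+=\lambda_0y+\delta'|y|/2$. Variation of constants gives
$$y(0)=d^{-1/2}U(\lambda_0)-\frac{\delta'}2\int_0^{\tau_T}e^{-\lambda_0s}|y(s)|\,ds.$$
The last integrand has one sign, so no schedule can cancel it. By (7), (8) and $\delta'\tau_T=O(1)$,
$$\int_0^{\tau_T}e^{-s}|y(s)|\,ds\le e^{-(1-\alpha)n+o(n)}.$$
The equation of this coordinate is $d^{-1/2}u=-y'+y+\delta'y^+$, with $y(\tau_T)=0$. Integration by parts yields
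$$d^{-1/2}U(z)=y(0)+\int_0^{\tau_T}e^{-zs}\big[(1-z)y+\delta'y^+\big]ds.$$
Consequently,
$$|U(z)|\le|1+z|\,e^{-(1-\alpha)n+o(n)}\quad\text{on }J.\tag{9}$$

**The final phase is fair on average.** The function $F(z)=U(z)/[\tau_T(1+z)]$ is analytic and bounded by one on $\overline{\mathbb C_+}$. By (8), (9) and Claim 3(b), there is a number $n'=n-o(n)$ such that $\ln|F|+n'W\le0$ on the imaginary axis and on $I\cup J'$. When $\alpha=1$, the set $J'$ is empty and (9) is not needed. By Claim 3(a) and Fact 1,
$$|F|\le e^{-n'W}\quad\text{throughout }\mathbb C_+.\tag{10}$$

The rescaled functions $s\mapsto u(ns)$ are bounded by one and supported in a fixed interval. Their transforms are $U(w/n)/n$. Let $u_\infty$ be any weak-* subsequential limit as $\epsilon\to0$, with transform $U_\infty$. By (10) and Claim 3(c),
$$|U_\infty(w)|\le Ce^{-\Sigma\operatorname{Re}w}\qquad(w\in\mathbb C_+).$$
For $0\le a\le\Sigma$ and every $x>0$, Laplace inversion gives
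$$\int_0^a(a-s)u_\infty(s)\,ds=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=x}\frac{U_\infty(w)e^{aw}}{w^2}\,dw=O(1/x).$$
Letting $x\to\infty$ and differentiating twice in $a$ shows that $u_\infty=0$ almost everywhere on $[0,\Sigma]$. This holds for every subsequential limit. Hence, for every $j$,
$$\int_0^{\Sigma n}u(s)\,ds=o(n).\tag{11}$$

**Counting rounds.** Let $t\ge0$ be the first index with $\tau_t\ge\tau_T-\Sigma n$. By (7) and $N\ge\Sigma n$, we have $\tau_T-\tau_t=\Sigma n-O(1)$ and $\tau_t\ge N-\Sigma n-O(1)$. Claim 2, the linearity of $\ell$, and (11) give
$$\gamma(T-t)\ge\frac{\Sigma n}{V_f}-o(n),\qquad\gamma t\ge\frac{N-\Sigma n}{V_g}-O(1).$$
Adding these yields $\gamma T\ge M-o(n)$.

### C. Combining the Bounds

For every sufficiently small fixed $\eta$, we have shown that
$$M-o(n)\le\gamma T^*\le M+(C_1+1)\eta n+o(n).$$
Since $M$ has order $n$ and $\eta$ is arbitrary, (3) follows. ∎
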